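# Elimination of Correlation against Quantum Jammers: A Growth Bound and an Exponential Dependence on the Alphabet

Claude

*Autonomous unpublished manuscript*

**Abstract.** Elimination of correlation replaces a given random code of block length $\ell$ by a few of its members. Against a quantum jammer with system $J$, it is known that $O(\ell\log|J|)$ members suffice. We ask what can take the place of $|J|$ when sender and receiver are finite dimensional. First, we give a bound in terms of the growth of the algebra through which the channel sees the jammer. Under polynomial growth of degree $d$, $O(d\,\ell\log\ell)$ members suffice for large $\ell$, even if $J$ is infinite dimensional, and for every integer $d\ge1$ some channel attains this order. Second, we construct finite dimensional channels with $a$ input letters, in which the jammer supplies one output bit per use, for which certain random codes need $2^{\Omega(a)}\ell$ members at all large $\ell$. Against separable jammer states, $O(a\ell)$ would suffice. The lower bounds concern the thinning of specially constructed codes, not capacities. For a fixed channel of exponential growth, we leave open whether polynomially many members always suffice.

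## I. Quantum jammers and the thinning of random codes

A fully quantum arbitrarily varying channel (QAVC), in the sense of Boche, Deppe, Nötzel and Winter [1], is a completely positive trace preserving map $\mathcal N$ from $A\otimes J$ to $B$. The sender Alice holds $A$, the receiver Bob holds $B$, and the jammer holds $J$. Over $\ell$ uses the jammer may supply any state $\sigma$ on $J^{\otimes \ell}$. Throughout, $A$ and $B$ are finite dimensional and $J$ is a separable Hilbert space.

A deterministic code consists of states $\rho_1,\dots,\rho_M$ on $A^{\otimes\ell}$, possibly mixed, and a POVM $(D_m)$ on $B^{\otimes\ell}$. As noted in [1, Obs. 4], its average error probability equals $\operatorname{Tr}\sigma E$ for the *error observable*
$$E=\frac1M\sum_m \operatorname{Tr}_{A^{\otimes\ell}}\big[(\rho_m\otimes \mathbb 1)\,\mathcal N^{*\otimes\ell}(\mathbb 1-D_m)\big],\qquad 0\le E\le \mathbb 1 .$$
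The infidelity of a quantum code is an observable in the same way. A random code is a family of codes indexed by a random variable $\lambda$ that Alice and Bob share. Its error against the worst jammer is the operator norm $\|\mathbb E_\lambda E_\lambda\|$.

Fix $\epsilon,\delta>0$ with $\epsilon+\delta<1$. Define $n(\mathcal N,\ell)$ as the least $n$ with the following property: every random classical code of block length $\ell$ and error at most $\epsilon$ has $n$ members, repetitions allowed, whose uniform mixture has error at most $\epsilon+\delta$. Thus $\log n(\mathcal N,\ell)$ is the shared randomness left after Ahlswede's elimination of correlation [2]. Implied constants may depend on $\epsilon$ and $\delta$, and $\log$ is to base 2.

Two bounds are known. The matrix tail bound of [3] gives [1, Prop. 5]
$$n(\mathcal N,\ell)\le 1+\frac{\ell\ln|J|}{2\delta^2}. \tag{1}$$
For a classical jammer, who picks a channel from $A$ to $B$ at each use, discretisation [1, Lemmas 7 and 8] gives
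$$n(\mathcal N,\ell)=O\big(|A|^2|B|^2\,\ell\log(|A|\ell)\big), \tag{2}$$
however many choices she has. More recently, Cao, Yao and Berta [4] removed the restriction $|J|<\infty$ from certain assisted capacity formulas, by a minimax argument in which the shared resource is free.

We ask which property of a quantum jammer governs $n(\mathcal N,\ell)$. Is it really her dimension, as in (1), or only the size of her interface with Alice and Bob, as in (2)?

Our examples all have one simple form. A *Bell channel with $a\ge2$ settings* is given by Hermitian contractions $O_0,\dots,O_{a-1}$ on $J$, through
$$\mathcal N(\rho\otimes\sigma)=\sum_{x=0}^{a-1}\sum_{y=0}^1\langle x|\rho|x\rangle\,\operatorname{Tr}\Big[\sigma\,\frac{\mathbb 1+(-1)^yO_x}{2}\Big]\,|x,y\rangle\langle x,y| .$$
Alice's letter selects a binary measurement on $J$, and Bob receives the letter and the outcome. Here $|A|=a$ and $|B|=2a$. A separable jammer state acts as a mixture of the $2^{a\ell}$ tables that prescribe an outcome for each use and setting. Against such states, Hoeffding's inequality and a union bound show that $O(a\ell)$ members suffice.

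In Section II we bound $n(\mathcal N,\ell)$ by the growth of an algebra attached to the channel. Section III shows that the bound has the right order for polynomial growth. In particular, the worst case over Bell channels with two settings is $\Theta(\ell\log\ell)$. Section IV shows that (2) is false for quantum jammers: at large block l... more precisely, for block lengths doubly exponential in $a$ and beyond, the cost per use of a Bell channel can be exponential in $a$.

## II. Upper bound: from dimension to growth

The channel sees the jammer only through the space
$$\mathcal S=\operatorname{span}\big\{\operatorname{Tr}_A[(\alpha\otimes\mathbb 1)\mathcal N^*(\beta)] : \alpha\in\mathcal L(A),\ \beta\in\mathcal L(B)\big\}.$$
It contains $\mathbb 1$, is closed under adjoints, and has dimension at most $|A|^2|B|^2$. Let $\mathcal S^k$ be the span of all products of $k$ of its elements. We call
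$$\gamma(k)=\dim\mathcal S^k$$
the *growth function* of $\mathcal N$.

**Observation 1.** *The error observable of every classical or quantum code of block length $\ell$ lies in $\mathcal S^{\otimes\ell}$.*

*Proof.* In both cases it is a linear combination of operators $\operatorname{Tr}_{A^{\otimes\ell}}[(\alpha\otimes\mathbb 1)\mathcal N^{*\otimes\ell}(\beta)]$. Expand $\alpha$ and $\beta$ in product bases. ∎

The dimension enters (1) when an operator norm is bounded by a trace. The next lemma replaces that step. Its proof is the determinant maximisation of Kiefer and Wolfowitz [5].

**Lemma 2.** *Let $\mathcal V$ be a $g$-dimensional space of bounded operators on $J$. If $Y$ is a random element of $\mathcal V^{\otimes\ell}$ taking finitely many values, then*
$$\mathbb E\|Y\|^2\le g^\ell\,\|\mathbb E\,Y^\dagger Y\|.$$

*Proof.* For a basis $v_1,\dots,v_g$ and a state $\tau$ on $J$, let $M(\tau)_{ij}=\operatorname{Tr}\tau v_i^\dagger v_j$. These positive semidefinite matrices form a bounded convex set, and $M(\tau)$ is invertible when $\tau$ is faithful. Maximise the determinant over the closure of this set, and change basis so that the maximiser is the identity matrix $I$.

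For every $\tau$, the derivative of $\det\big((1-s)I+sM(\tau)\big)$ at $s=0$ is $\operatorname{Tr}M(\tau)-g$, and it cannot be positive. Hence $\sum_i v_i^\dagger v_i\le g\mathbb 1$.

Write $Y=\sum_{\mathbf i}c_{\mathbf i}v_{\mathbf i}$ in the product basis. For a unit vector $\psi$, the Cauchy–Schwarz inequality gives
$$\|Y\psi\|^2\le\|c\|_2^2\sum_{\mathbf i}\|v_{\mathbf i}\psi\|^2\le g^\ell\|c\|_2^2 .$$
Now choose states $\tau_r$ with $M(\tau_r)\to I$. Then $\operatorname{Tr}\tau_r^{\otimes\ell}Y^\dagger Y\to\|c\|_2^2$, so $\mathbb E\|c\|_2^2\le\|\mathbb E\,Y^\dagger Y\|$. ∎

**Proposition 3.** *Take any random classical or quantum code of block length $\ell$, and let $\lambda_1,\dots,\lambda_n$ be independent copies of $\lambda$. For every integer $k\ge1$,*
$$\mathbb E\,\Big\|\frac1n\sum_{\nu=1}^nE_{\lambda_\nu}-\mathbb E_\lambda E_\lambda\Big\|\le\gamma(k)^{\ell/(2k)}\sqrt{\frac kn}. \tag{3}$$
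*Consequently, $n(\mathcal N,\ell)\le\lceil \delta^{-2}k\,\gamma(k)^{\ell/k}\rceil$.*

*Proof.* Let $\lambda_\nu'$ be further independent copies, and put $X_\nu=E_{\lambda_\nu}-E_{\lambda'_\nu}$. These are independent, symmetrically distributed Hermitian contractions. By Jensen's inequality, the left side of (3) is at most $\frac1n\mathbb E\|T\|$, where $T=\sum_\nu s_\nu X_\nu$ and the $s_\nu$ are independent uniform signs.

Condition on the $X_\nu$. By Observation 1, $T^k\in(\mathcal S^k)^{\otimes\ell}$, so Lemma 2 gives
$$\mathbb E\|T\|^{2k}=\mathbb E\|T^k\|^2\le\gamma(k)^\ell\,\|\mathbb E\,T^{2k}\|.$$
We finish by counting pairings, as in proofs of the operator Khintchine inequality [6]. A term of $T^{2k}$ survives the expectation only if each index occurs in it an even number of times. There are at most $(2k-1)!!\,n^k\le(kn)^k$ such terms, and each has norm at most 1. Taking $2k$-th roots proves (3). ∎

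For finite $|J|\ge2$ we have $\gamma(k)\le|J|^2$, and $k=\lceil2\ell\ln|J|\rceil$ recovers (1) up to a constant factor. Infinite dimensional jammers are covered as follows.

**Corollary 4.** *Let $\mathcal N$ be a fixed QAVC, and let $\ell\to\infty$.*

*(a) If $\gamma(k)\le Ck^d$ with $d>0$, then $n(\mathcal N,\ell)\le(e+o(1))\,\delta^{-2}d\,\ell\ln\ell$.*

*(b) If $\gamma(k)\le\exp(Ck^\alpha)$ with $0<\alpha<1$, then $n(\mathcal N,\ell)=O(e^C\ell^{1/(1-\alpha)})$.*

*(c) If $\log\gamma(k)=o(k)$, then $\log n(\mathcal N,\ell)=o(\ell)$.*

*Proof.* Take $k=\lceil d\ell\ln\ell\rceil$, $k=\lceil\ell^{1/(1-\alpha)}\rceil$ and $k=\ell$, respectively. ∎

For example, suppose that $J$ is bosonic and $\mathcal S$ lies in the span of $r$ displacement operators. These commute up to phases, so $\gamma(k)\le(k+1)^r$ and (a) applies. Case (b) applies to the Bell channel formed from the generators of Grigorchuk's group [7] in any unitary representation. In both cases $O(\log\ell)$ shared bits suffice.

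*Remark.* Suppose $\mathcal N=\mathcal N'\circ(\mathrm{id}\otimes\mathcal T)$ for a channel $\mathcal T$ on the jammer's side. Then the error observables of $\mathcal N$ are the images of those of $\mathcal N'$ under the contraction $\mathcal T^{*\otimes\ell}$. So (3) holds with the growth function of $\mathcal N'$.

In a Bell channel we may therefore replace each $O_x$ by the involution
$$\begin{pmatrix}O_x&\sqrt{\mathbb 1-O_x^2}\\ \sqrt{\mathbb 1-O_x^2}&-O_x\end{pmatrix}\quad\text{on }J\oplus J.$$
Two involutions give $\gamma(k)\le2k+1$. Hence *every* Bell channel with two settings has $n(\mathcal N,\ell)=O(\ell\log\ell)$.

## III. Lower bounds: from stored bits to codes that cannot be thinned

Fix a Bell channel. A *query* $u$ on $\ell$ uses consists of an input word $x(u)$ and a Boolean function $\phi_u$ of the outcomes $y\in\{0,1\}^\ell$. The channel *stores $m$ bits in $\ell$ uses with error $\eta$* if there is a set $U$ of $m$ queries such that, for every $f:U\to\{0,1\}$, some jammer state satisfies
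$$\Pr\{\phi_u(y)=f(u)\mid\text{input }x(u)\}\ge1-\eta\qquad\text{for all }u\in U.$$
By using disjoint blocks, it then stores $rm$ bits in $r\ell$ uses, for every $r$.

This is a random access code whose measurements are made by the channel. Its size is $O(\ell\log|J|)$ for fixed $\eta<1/2$ [8], a fact that underlies the learnability of quantum states [9]. General non-signalling boxes can store far more [10]. Here we need the fact that storage obstructs thinning.

From now on, let $h=\lceil\log(1/\epsilon)\rceil$, and fix $\eta\in(0,\frac12)$ with $(1-2\eta)^h>\epsilon+\delta$.

**Lemma 5.** *If a Bell channel $\mathcal N$ stores $m$ bits in $\ell_0$ uses with error $\eta$, then*
$$n(\mathcal N,\ell)>\eta m\qquad\text{for all }\ell\ge h(\ell_0+\lceil\log m\rceil)+1 .$$

*Proof.* We construct a random code for one message bit. It has $h$ segments of $\ell_0+\lceil\log m\rceil$ uses each. One further use carries the message, and any remaining uses are ignored.

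The seed is $\lambda=(\lambda^1,\dots,\lambda^h)$, with independent entries. Each entry is a special symbol $*$ with probability $\frac12$, and is otherwise uniform on $U$. In segment $j$, Alice sends the word $x(u)$ of a query $u$, followed by the name of $u$ in binary. Bob reads the name without error. The query is chosen, and an alarm raised, as follows.

- If $\lambda^j\in U$, then $u=\lambda^j$, and the alarm is raised when $\phi_u(y)=1$.
- If $\lambda^j=*$, Alice chooses $u$ uniformly with private randomness, and the alarm is raised when $\phi_u(y)=0$.

Bob flips the received message bit exactly when all $h$ alarms are raised.

The error observable is the tensor product of the $h$ alarm observables. If $F_u$ is the POVM element of the event $\phi_u(y)=1$, the mean alarm observable of a segment is
$$\frac1{2m}\sum_uF_u+\frac1{2m}\sum_u(\mathbb 1-F_u)=\frac12\mathbb 1 .$$
So the random code has error $2^{-h}\le\epsilon$ for every jammer state.

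Now keep at most $\eta m$ seeds. Independently in each segment $j$, let the jammer store the indicator function of the set of queries that occur as $\lambda^j$ in a kept seed. For each kept seed, alarm $j$ has probability at least $1-\eta$ if $\lambda^j\in U$, and at least $(1-\eta)^2$ if $\lambda^j=*$. Every kept code thus errs with probability at least $(1-2\eta)^h>\epsilon+\delta$, against one and the same jammer state. ∎

The proof also rules out non-uniform mixtures of the kept codes.

We first apply the lemma to the phases of a GHZ state. Such phases are known to yield a logarithmic advantage in multiparty communication [11]. We combine them with the counting argument from coin weighing [12] and a Riesz product.

**Proposition 6.** *For every integer $d\ge1$ there is a Bell channel $\mathcal N_d$, with $d+1$ settings and infinite dimensional $J$, such that $\gamma(k)\le2(2k+1)^d$ and*
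$$n(\mathcal N_d,\ell)=\Theta(d\,\ell\log\ell)$$
*for all $\ell$ that are sufficiently large in terms of $d$.*

*Proof.* Let $J=\bigoplus_\theta\mathbb C^2$, where $\theta=(\theta_1,\dots,\theta_d)$ ranges over $(2\pi\mathbb Q/2\pi\mathbb Z)^d$. Put $\theta_0=0$ and
$$O_x=\bigoplus_\theta\begin{pmatrix}0&e^{-i\theta_x}\\ e^{i\theta_x}&0\end{pmatrix},\qquad x=0,\dots,d.$$
A product of at most $k$ of these operators is determined by the parity of its length and a vector of exponents in $\{-k,\dots,k\}^d$. This gives the bound on $\gamma$, and Corollary 4(a) gives the upper bound on $n$.

For the lower bound, consider $L$ uses. Encode a word $x$ by the vector $v(x)\in\{0,1\}^{dL}$ with entries $v(x)_{i,j}=[x_i=j]$ for $1\le j\le d$. Suppose the jammer picks angles $\Theta=(\theta_{i,j})$ and prepares $(|0\cdots0\rangle+|1\cdots1\rangle)/\sqrt2$ in the corresponding summands. Then
$$\mathbb E\,(-1)^{y_1+\dots+y_L}=\cos\langle\Theta,v(x)\rangle .$$

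Let $m=\lfloor\frac1{10}dL\log L\rfloor$. We claim that for large $L$ there are words $x(1),\dots,x(m)$ whose vectors $v_u=v(x(u))$ satisfy
$$\sum_uc_uv_u\ne0\qquad\text{for all nonzero }c\in\{0,\pm1,\pm2\}^m. \tag{4}$$
Choose the words uniformly and independently, and fix a vector $c$ with $s$ nonzero entries. The probability that the $d$ coordinates of the sum belonging to one use all vanish obeys two bounds.

- It is at most $\frac12$. To see this, condition on all words but one with $c_u\ne0$.
- It is at most $C_ds^{-d/2}$, for a constant $C_d$. Indeed, at least $s/4$ entries of $c$ share one nonzero value. After conditioning on the other words, the event prescribes the value of a uniform multinomial vector with $d+1$ categories and at least $s/4$ trials.

Different uses are independent. Treating $s\le\sqrt L$ and $s>\sqrt L$ separately, we find that (4) fails with probability at most
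$$(5m)^{\sqrt L}\,2^{-L}+5^m\,C_d^L\,L^{-dL/4}.$$
This tends to zero, because $5^m\le L^{0.24\,dL}$. The claim follows.

Given $f$, fix an integer $q>2m$. On the grid $\Theta\in(\frac{2\pi}q\mathbb Z_q)^{dL}$, consider the nonnegative function
$$R(\Theta)=\prod_u\big(1+(-1)^{f(u)}\cos\langle\Theta,v_u\rangle\big).$$
The sums in (4) have entries of modulus at most $2m$, so they remain nonzero modulo $q$. Expanding the cosines therefore shows that $R$ has mean 1 on the grid, and that $R(\Theta)\cos\langle\Theta,v_u\rangle$ has mean $\frac12(-1)^{f(u)}$.

Let the jammer draw $\Theta$ with density $R$. On input $x(u)$, the parity of the outcomes then equals $f(u)$ with probability $\frac34$. A majority vote over $r=O(\log\frac1\eta)$ independent repetitions stores $m$ bits in $rL$ uses with error $\eta$. Lemma 5, with $L=\lfloor\ell/(2hr)\rfloor$, completes the proof. ∎

## IV. Alphabet dependence: exponentially many bits per channel use

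The classical response table of one use of a Bell channel has $a$ bits. We now construct channels that store $2^{\Omega(a)}$ bits per use, without error, with every query answered by the parity of the outcomes.

The construction is group theoretic. Perfect strategies for XOR games were related to words in involutions by Bene Watts, Harrow, Kanwar and Natarajan [13]; see also [14]. Lemma 7 below is a finite group version of that relation. It is shown in [13] that Pauli measurements can succeed where GHZ phases fail, and a related separation for constraint satisfaction appears in [15]. Our new ingredient is the recursive step in Lemma 8.

A *scheme* on a finite set $U$, with $\ell$ stations and $a$ settings, consists of

- a finite group $G$ with elements $g_0=1,g_1,\dots,g_{a-1}$ satisfying $g_x^2=1$, and
- maps $x_i:U\to\{0,\dots,a-1\}$, for $i=1,\dots,\ell$.

The *view* that station $i$ has of a word $w=u_1\cdots u_T$ over $U$ is
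$$V_i(w)=g_{x_i(u_1)}\cdots g_{x_i(u_T)}\in G .$$
The scheme is *faithful* if the tuple $V(w)=(V_1(w),\dots,V_\ell(w))$ determines, for every $\xi\in U$, the parity of the number of occurrences of $\xi$ in $w$.

**Lemma 7.** *Given a faithful scheme, let $J=\mathbb C^G$ and $O_x|g\rangle=|g_xg\rangle$. This Bell channel stores $|U|$ bits in $\ell$ uses without error.*

*Proof.* Each $O_x$ is a Hermitian unitary. The tuples $V(w)$ form a subgroup $H$ of $G^\ell$. Given $f:U\to\{0,1\}$, faithfulness shows that
$$\chi\big(V(u_1\cdots u_T)\big)=(-1)^{f(u_1)+\dots+f(u_T)}$$
is well defined, and it is a homomorphism on $H$. The vector $|\psi\rangle=|H|^{-1/2}\sum_{v\in H}\chi(v)|v\rangle$ therefore satisfies
$$\big(O_{x_1(u)}\otimes\dots\otimes O_{x_\ell(u)}\big)|\psi\rangle=(-1)^{f(u)}|\psi\rangle .$$
So on input $(x_1(u),\dots,x_\ell(u))$, the outcomes have parity $f(u)$ with certainty. ∎

The next lemma multiplies the number of bits per station by $N/6$, while only adding $N$ to the number of settings. It rests on a parity count of pairs of non-commuting letters, in the spirit of Mermin's argument [16]. Counting subwords by wreath products is a standard device of automata theory [17].

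**Lemma 8.** *Suppose there is a faithful scheme on $U$ with $\ell$ stations, $a$ settings and group $G$, and let $N$ divide $|U|$. Then there is a faithful scheme on $U^3$ with $6\ell|U|^2/N$ stations, $a+N$ settings, and a group of order $(2|G|^2)^N$.*

*Proof.* *The group.* Let $W=(G\times G)\rtimes\{1,z\}$, where $z^2=1$ and $z(g,g')=(g',g)z$. The new group is $W^N$.

To an old setting $x$, assign the element that equals $(g_x,1)$ in all $N$ coordinates. Add new settings $\hat1,\dots,\hat N$, and assign to $\hat\jmath$ the element that equals $z$ in coordinate $j$ and the identity elsewhere. All these elements square to 1, and setting 0 is still the identity.

Consider the product belonging to a sequence of settings. Moving every $z$ to the right shows that its $j$-th coordinate is
$$(P_0,P_1)\,z^{\pi}. \tag{5}$$
Here $\pi$ is the parity of the number of occurrences of $\hat\jmath$. The element $P_1$ is the ordered product of the $g_x$ over those old settings that are preceded by an odd number of occurrences of $\hat\jmath$.

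*The stations.* Partition $U$ into blocks of size $N$, and number the elements of each block from 1 to $N$. A new station is labelled by

- a triple $(c,k,l)\in\{(1,2,3),(3,2,1),(2,3,1)\}$,
- an element $\zeta\in U$ and a bit $b$,
- a block $K$ and an old station $i$.

This gives $6\ell|U|^2/N$ stations. With $[\,\cdot\,]$ denoting the truth value, the setting of this station on $u=(u^1,u^2,u^3)$ is
$$\begin{cases}\hat\jmath&\text{if }[u^c=\zeta]=b\text{ and }u^k\text{ is the }j\text{-th element of }K,\\ 0&\text{if }[u^c=\zeta]=b\text{ and }u^k\notin K,\\ x_i(u^l)&\text{if }[u^c=\zeta]\ne b.\end{cases}$$

*Faithfulness.* Fix $\xi\in U^3$ and a word $u_1\cdots u_T$ over $U^3$. For $c=1,2,3$ put $p_c(s)=[u_s^c=\xi^c]$. All sums below are modulo 2. We must recover $\sum_sp_1(s)p_2(s)p_3(s)$ from the views.

Fix a triple $(c,k,l)$ and a bit $b$. Take $\zeta=\xi^c$, and let $\xi^k$ be the $j$-th element of the block $K$. At the stations with these labels, position $s$ receives the setting $\hat\jmath$ exactly when $p_c(s)=b$ and $p_k(s)=1$. So the exponent in (5) is
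$$\pi=\sum_s[p_c(s)=b]\,p_k(s). \tag{6}$$

Form a word $w'$ over $U$ by listing, in order, the letters $u_{s'}^l$ at those positions $s'$ for which
$$p_c(s')\ne b\qquad\text{and}\qquad\sum_{s<s'}[p_c(s)=b]\,p_k(s)=1 .$$
The word $w'$ does not depend on $i$, and the element $P_1$ in (5) is the old view $V_i(w')$. Since the old scheme is faithful, these views together determine the parity of the number of occurrences of $\xi^l$ in $w'$. That parity is
$$\sum_{s<s'}[p_c(s)=b]\,[p_c(s')\ne b]\,p_k(s)\,p_l(s').$$
Adding the results for $b=0$ and $b=1$, we find that the views determine
$$D_{ckl}=\sum_{s<s'}\big(p_c(s)+p_c(s')\big)\,p_k(s)\,p_l(s').$$

Write $p_c$ for $p_c(s)$ and $p_c'$ for $p_c(s')$. Modulo 2 we have the identity
$$(p_1+p_1')p_2p_3'+(p_3+p_3')p_2p_1'+(p_2+p_2')p_3p_1'=p_1p_2p_3'+p_1'p_2'p_3 .$$
Summing it over $s<s'$ gives
$$D_{123}+D_{321}+D_{231}=\sum_{s\ne s'}p_1(s)p_2(s)p_3(s').$$
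Therefore
$$\sum_sp_1(s)p_2(s)p_3(s)=D_{123}+D_{321}+D_{231}+\Big(\sum_sp_1(s)p_2(s)\Big)\Big(\sum_sp_3(s)\Big).$$
The first bracket is (6) for the triple $(1,2,3)$ and $b=1$. The second is the sum of (6) over both values of $b$, for the triple $(2,3,1)$. Hence the views determine the whole right side. ∎

**Proposition 9.** *For all integers $N\ge2$ and $t\ge1$ there is a Bell channel $\mathcal N_{N,t}$, with $(t+1)N+1$ settings and $\log|J|\le(2N)^{t+1}$, that stores $N^{3^t}$ bits without error in*
$$\ell_t=6^tN^{3^t-t-1}$$
*uses. For every $\ell\ge3h\ell_t$,*
$$\frac{\eta}{6h}\,\frac{N^{t+1}}{6^t}\,\ell\;<\;n(\mathcal N_{N,t},\ell)\;\le\;1+\frac{(2N)^{t+1}}{2\delta^2}\,\ell . \tag{7}$$

*Proof.* Start with $U=\{1,\dots,N\}$ and one station, with $x_1(u)=u$. Take $G=\mathbb Z_2^N$ with its standard generators $g_1,\dots,g_N$. This scheme is faithful and has $N+1$ settings.

Apply Lemma 8 a total of $t$ times. By induction, the result has $m=N^{3^t}$ addresses, $\ell_t$ stations and $(t+1)N+1$ settings. The quantity $1+\log|G|$ starts at $N+1$ and grows by a factor of at most $2N$ in each step. Lemma 7 now gives the first assertion, and (1) gives the upper bound in (7).

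For the lower bound, let $r=\lfloor\ell/(3h\ell_t)\rfloor$, so that $r\ge\ell/(6h\ell_t)$. The channel stores $rm$ bits in $r\ell_t$ uses. Since $\log m=3^t\log N\le\ell_t$, we have $\lceil\log(rm)\rceil\le r\ell_t$. Lemma 5 therefore applies, because $2hr\ell_t+1\le\ell$. It yields $n(\mathcal N_{N,t},\ell)>\eta rm$, which implies the lower bound. ∎

For fixed $t$, the two sides of (7) agree up to a constant factor. The dimension bound (1) is then of the right order, although $\log|J|$ grows like the $(t+1)$-th power of the alphabet size.

**Corollary 10.**

*(a) For every $a\ge25$ there is a Bell channel with $a$ settings and finite dimensional $J$ such that*
$$n(\mathcal N,\ell)=\Omega\big(2^{a/12}\,\ell\big)$$
*for all $\ell$ above a threshold that is doubly exponential in $a$.*

*(b) For every integer $K\ge1$, there is no constant $C$ such that*
$$n(\mathcal N,\ell)\le C\,(|A||B|)^K\,\ell^{\,1+9^{-K}}$$
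*holds for all finite dimensional QAVCs and all $\ell$. In particular, no bound of the form $\ell\cdot\operatorname{poly}(|A|,|B|,\log\ell)$ holds for all of them.*

*Proof.* For (a), take $N=12$ and $t=\lfloor(a-13)/12\rfloor\ge a/12-2$ in (7), and add unused settings if necessary.

For (b), take $t=2K$ and $\ell=3h\ell_t$, and let $N\to\infty$. By (7), $n/\ell$ has order $N^{2K+1}$. On the other hand, $(|A||B|)^K$ has order $N^{2K}$, and $\ell^{\,9^{-K}}=o(N)$. ∎

## V. Discussion and Outlook

Infinite dimension alone does not obstruct the elimination of correlation: under polynomial or stretched exponential growth, $O(\log\ell)$ shared bits suffice. But a small interface does not restrain a quantum jammer as it does a classical one. Entanglement can raise the number of codes needed per channel use from linear to exponential in the number of input letters.

This bears on [1, Question 9], which asks whether one channel use can be approximated within $\kappa$ on a subspace of $J$ whose dimension is polynomial in $1/\kappa$. By the telescoping argument given there, a dimension bound $(2/\kappa)^P$ would imply $n(\mathcal N,\ell)=O(P\,\ell\log\ell)$. Corollary 10(b) shows that the degree $P$ cannot be polynomial in $|A|$ and $|B|$, as it is for classical jammers.

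Our lower bounds limit theorems that thin an *arbitrary given* random code. The codes in Lemma 5 are designed to be hard to thin, and a Bell channel transmits Alice's letters perfectly. They say nothing about the randomness needed to reach capacity with a freely chosen code. For finite sets of channels, that separate problem is treated in [18].

We have not settled the dependence on $\ell$ for a general fixed channel. Taking $k=1$ in Proposition 3 always gives $n(\mathcal N,\ell)\le\lceil\delta^{-2}(|A||B|)^{2\ell}\rceil$, whereas our best lower bound for a fixed channel is of order $\ell\log\ell$. The recursion in Lemma 8 does not close this gap, since each step consumes new settings.

**Question 11.** Is $n(\mathcal N,\ell)$ bounded by a polynomial in $\ell$ for every QAVC with finite dimensional $A$ and $B$? Is it even $O(\ell\log\ell)$, with a constant depending on the channel?

Among Bell channels, the first open case is that of three settings.
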